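\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\an}{\mathsf{a}}
\newcommand{\pp}{\mathsf{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{Gradient Descent Can Take Exponential Time to Learn\\ Shallow Quadratic Networks on the Hypercube}
\author{Claude}
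\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study teacher-student learning of shallow networks with quadratic activation, when the width $m$ is at least the dimension $d$ and the inputs have i.i.d.\ coordinates. The risk has no spurious local minima. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik proved that gradient descent succeeds in polynomial time once it is below an energy barrier. We ask how long it takes to get there.

First, we show that for inputs uniform on $\{-1,1\}^d$ there is a polynomially conditioned teacher on which gradient flow keeps risk at least $d^{-5}$ for time $\exp(d^{c})$, where $c>0$ is an absolute constant. This holds from identity or orthogonal initialization at every width $m\ge d$, and from Gaussian initialization at every width $m\geq d^5$.

Next, we prove the same bound for gradient descent and stochastic gradient descent with polynomially small steps, run on fresh samples or on a polynomially large training set. Thus the noise of stochastic gradients does not remove the slowdown.

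Finally, with Gaussian inputs, the flow from the identity has risk $O(d/t)$ on the same teacher. Training time is therefore not universal: two product distributions with the same first three moments can separate polynomial from exponential time. The main step shows that, by the choice of the teacher alone, the hypercube dynamics can simulate the factorized gradient flow of a prescribed convex quadratic function.
\end{abstract}

\tableofcontents

\section{Introduction}
A common explanation for the success of gradient descent is that overparametrization makes the landscape benign. Shallow networks with quadratic activation are the standard test case. When the width is at least the input dimension, all local minima are global and all saddle points are strict \cite{SJL19,DL18,LLL21}.

These properties do not bound the running time. Quantitative analyses of the model usually assume Gaussian inputs, with the expectation that other isotropic product distributions behave similarly. We show that this expectation fails for the uniform distribution on the hypercube.

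\subsection{Model, Contributions, and Comparison with Prior Work}
\paragraph{Model.} We use the model of Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ19}. A network with weights $W\in\R^{m\times d}$, $m\ge d$, computes $f(W;X)=\|WX\|^2$. Labels come from a teacher $W^*$ of rank $d$. The input $X$ has i.i.d.\ centered coordinates with variance one and fourth moment $\mu_4$. With $\Delta=W^TW-(W^*)^TW^*$, the population risk is \cite[Theorem 3.1]{GKZ19}
\begin{equation}\label{eq:risk}
\cL(W)=\E\big[(f(W;X)-f(W^*;X))^2\big]=(\tr\Delta)^2+2\sum_{i\ne j}\Delta_{ij}^2+(\mu_4-1)\sum_i\Delta_{ii}^2 .
\end{equation}
The hypercube has $\mu_4=1$ and the Gaussian has $\mu_4=3$. The empirical risk $\widehat\cL$ is the corresponding average over $N$ independent samples.

\paragraph{Contributions.} Theorem \ref{thm:flow} gives a teacher on which gradient flow needs time $\exp(d^c)$ to reach risk $d^{-5}$ on the hypercube. The input distribution and the initialization are standard; only the teacher is chosen adversarially. Theorem \ref{thm:sgd} extends the bound to gradient descent and stochastic gradient descent (SGD). Proposition \ref{prop:gauss} records that no such teacher exists for Gaussian inputs.

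The learning problem itself is easy, since linear regression on the monomials $X_iX_j$ solves it. The lower bound is a property of the training dynamics.

\paragraph{Comparison with \cite{GKZ19} and \cite{DJL17}.} The energy barrier of \cite{GKZ19} is the least risk of a rank-deficient network. That paper proves polynomial-time convergence below the barrier. It also shows that a multiple of the identity lies below the barrier when the teacher is wide and random. This leaves open whether the condition on the initial risk is needed. Our results show that it cannot be dropped, even with i.i.d.\ bounded coordinates, a full-rank teacher, and the same identity initialization.

Du et al.\ \cite{DJL17} constructed a smooth function with strict saddles on which randomly initialized gradient descent takes exponential time. They expected a similar phenomenon for SGD. We borrow their principle that a direction contracted at one saddle takes longer to expand at a later one. Their function is assembled from splines along a prescribed path. Here the objective is the fixed quartic \eqref{eq:risk}, which is convex in $W^TW$, and the only freedom is the location of its minimum.

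\paragraph{Further relevant prior work.} Gradient descent avoids strict saddles asymptotically \cite{LSJR16}, and escapes them in polynomial time if isotropic noise is added \cite{GHJY15,JGN17}. For quadratic networks with Gaussian inputs, convergence rates and high-dimensional limits are studied in \cite{SVZ20,MBB23,MBB26}. Qualitative global convergence at infinite width is studied in \cite{CB18}. Li, Luo and Lyu \cite{LLL21} describe factorized flows that gain rank one step at a time, as ours does.

Known slowdowns include the polynomial rates caused by excess rank in matrix sensing \cite{XDD23}, and times exponential in the depth for linear networks \cite{Sha19}. Furman et al.\ \cite{FWBH26} study worst-case hardness in landscapes without bad local minima, where the obstruction comes from degenerate saddles. We know of no earlier superpolynomial lower bound in the model \eqref{eq:risk}.

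Our proofs use the linearization of matrix Riccati flows by inversion (see \cite{YHM94}) and a Levinson-type diagonalization of linear systems (see \cite{Cop78}). The choice of teacher is motivated by minimum-trace factor analysis (see \cite{SCPW12}). We prove the statements we need.

\paragraph{Paper organization.} Section \ref{sec:main} states the main results. Section \ref{sec:aux} states the auxiliary results and explains how they fit together. Section \ref{sec:proofs} contains the proofs.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{A}{B}=\tr(A^TB)$. The vector $\diag A$ is the diagonal of $A$, and $\Diag\theta$ is the diagonal matrix with diagonal $\theta$. We set $\off A=A-\Diag(\diag A)$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and operators on $V$ are extended by zero. The all-ones vector is $\one$. The notation $O(\cdot)$ hides absolute constants, and $O_F(\cdot)$ is a bound in Frobenius norm. The integers $n$ and $d$ are always taken larger than a suitable absolute constant.

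\section{Main Results}\label{sec:main}
\subsection{A Lower Bound for Gradient Flow}
We consider initializations satisfying
\begin{equation}\label{eq:init}
\big\|\alpha^{-1}W_0^TW_0-I\big\|_F\le 1/d\qquad\text{for some }\alpha\in[\exp(-d^c),1].
\end{equation}
This includes scaled identity and orthogonal initializations at every width $m\ge d$. If $W_0$ has i.i.d.\ $\mathcal N(0,\alpha/m)$ entries, the squared norm in \eqref{eq:init} has mean $d(d+1)/m$. So \eqref{eq:init} holds with probability at least $1-2/d$ when $m\ge d^5$.

\begin{theorem}\label{thm:flow}
There is an absolute constant $c>0$ such that, for every sufficiently large $d$, there is a symmetric $M^\dagger\in\R^{d\times d}$ with spectrum in $[d^{-11},2]$ and the following property. Let $m\ge d$, let $(W^*)^TW^*=M^\dagger$, and let $W_0$ satisfy \eqref{eq:init}. Let $X$ be uniform on $\{-1,1\}^d$ or, more generally, let $\mu_4\le 1+d^{-11}$. Then the gradient flow $\dot W_t=-\nabla\cL(W_t)$ satisfies
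\[
\cL(W_t)\ge d^{-5}\qquad\text{for all }0\le t\le \exp(d^c).
\]
\end{theorem}
The proof is in Section \ref{sec:pf-flow}. We make three remarks.

First, the theorem covers some continuous distributions with $\mathrm{Var}(X_i^2)>0$, for which the barrier of \cite{GKZ19} is positive. Our teacher has $\sigma_{\min}(W^*)^2=d^{-11}$, so the barrier is at most $3d^{-22}$ by \cite[Theorem 2.2(b)]{GKZ19}. The flow stays above it for the whole period.

Second, the scale is a normalization. Multiplying both networks by $\sqrt m$ only rescales time by $m$, and turns $W_0^TW_0=I$ into the initialization of \cite{GKZ19}.

Third, the dynamics of $W^TW$ does not involve $m$. The bound therefore also holds in the infinite-width limit from an isotropic initialization.

\subsection{Gradient Descent and Stochastic Gradient Descent}
Consider the iteration $W_{k+1}=W_k-\eta_k\nabla\cL_k(W_k)$ with deterministic steps $\eta_k>0$. Here $\cL_k$ is one of the following:
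\begin{itemize}
\item[(a)] the population risk, or the average squared error on a batch of fresh samples;
\item[(b)] the empirical risk on $N\ge d^{30}$ samples, or the average squared error on a batch drawn uniformly from them, independently at each step.
\end{itemize}
The batch size is arbitrary and may equal one.

\begin{theorem}\label{thm:sgd}
In the setting of Theorem \ref{thm:flow}, suppose also that $|X_i|\le 2$ and $\eta_k\le d^{-50}$. With probability at least $1-e^{-d}$, we have $\cL(W_k)\ge d^{-5}$ for every $k$ such that $\sum_{i<k}\eta_i\le\exp(d^c)$. In case {\rm(b)} the same bound holds for $\widehat\cL(W_k)$.
\end{theorem}
The proof is in Section \ref{sec:pf-sgd}. Sampling noise does not help because it acts multiplicatively on $W$. Unlike added isotropic noise, it cannot quickly restore a very small singular value.

\subsection{Gaussian Inputs}
For contrast, we record a consequence of the standard entropy argument for commuting flows (compare \cite{GWB17,SVZ20}).
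\begin{proposition}\label{prop:gauss}
Let $\mu_4=3$, $\|W^*\|\le2$, and $W_0^TW_0=\alpha I$ with $0<\alpha\le1$. Then gradient flow satisfies $\cL(W_t)\le d\log(4/\alpha)/t$ for all $t>0$.
\end{proposition}
The proof is in Section \ref{sec:pf-gauss}.

Our lower bounds concern a worst-case teacher, inverse-polynomial accuracy, small steps, and exact arithmetic. We have not optimized the exponents. We do not know what happens for large steps, or for a fixed $\mu_4\notin\{1,3\}$.

\section{Auxiliary Results}\label{sec:aux}
\subsection{Perturbed Flows and Schur Complements}
Let $\Phi$ be a function on symmetric matrices. A \emph{$\delta$-perturbed flow} of $\Phi$ is a continuous, piecewise $C^1$ path of positive definite matrices such that
\begin{equation}\label{eq:pert}
\dot M=-JM-MJ^T,\qquad J=\nabla\Phi(M)+E(t),\qquad \|E(t)\|\le\delta .
\end{equation}
The piecewise continuous matrix $E$ may be nonsymmetric and adversarial.

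\begin{lemma}\label{lem:schur}
Suppose $\dot M=-JM-MJ^T$ with $M=\left(\begin{smallmatrix}S&C^T\\ C&M_{22}\end{smallmatrix}\right)\succ0$. Put $b=CS^{-1}$, $Y=M_{22}-bSb^T$, $J_S=J_{11}+J_{12}b$ and $J_Y=J_{22}-bJ_{12}$. Then
\begin{gather*}
\dot S=-J_SS-SJ_S^T,\qquad \dot Y=-J_YY-YJ_Y^T,\\
\dot b=-J_{21}-J_{22}b+bJ_S-YJ_{12}^TS^{-1}.
\end{gather*}
\end{lemma}

\subsection{A Slow Riccati System}
Set $\beta=n^{-20}$, $\delta=\beta^{3/2}$, $\omega=1/100$, and $\mathsf D=\Diag(1,\dots,n)$. With rows indexed by $0,\dots,n$, define
\[
A(s)=\begin{pmatrix}0&\beta\one^T\\ \beta\one&sI-\mathsf D\end{pmatrix}.
\]
\begin{lemma}\label{lem:core}
Suppose that on $[0,t_*]$, where $t_*\le2^n$, a matrix $Y\succ0$ and a scalar $s$ satisfy
\begin{align*}
\dot Y&=(A(s)+E)Y+Y(A(s)+E)^T-2Y^2,\\
\dot s&=\tfrac14\beta^4\big(\omega+\omega^2+s-s^2+2\tr Y+e\big),
\end{align*}
with piecewise continuous errors $\|E\|,|e|\le\delta$, and with $-1\le s\le n+1$ and $\tr Y\le2n^2$. Suppose that $|s(0)|\le\delta$, and that $e^{2R}Y(0)$ has spectrum in $[1/10,10]$ for some $R\ge\beta^{-7}$. Then on $[0,t_*]$,
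\[
-\tfrac12\le s\le n+\tfrac12,\qquad \tr Y\le n^2,\qquad Y_{00}\le\delta/4 .
\]
\end{lemma}
Informally, $s$ stalls just above each integer until $Y$ gains one more rank. Each new mode has been contracting during earlier stalls, so the waiting times grow geometrically. Direction $0$ is almost neutral, but it never acquires mass. At each avoided eigenvalue crossing, its mode passes to another direction and is replaced by a much smaller one.

\subsection{A Hard Convex Quadratic}
\begin{proposition}\label{prop:quad}
Let $D=n+2$. There are $\Lambda=n^{O(1)}$, a matrix $Q^\star\in\R^{D\times D}$ with $I/8\preceq Q^\star\preceq2\Lambda^2I$ and $\|Q^\star\|\ge4$, and a self-adjoint operator $H$ on symmetric matrices with spectrum in $[n^{-O(1)},n^{O(1)}]$, such that the following holds. Every $\Lambda^{-2}$-perturbed flow of $\Phi(Q)=\frac12\ip{Q-Q^\star}{H(Q-Q^\star)}$ with $I/2\preceq Q(0)\preceq2I$ satisfies
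\[
\|Q(t)\|\le3\Lambda^2\quad\text{and}\quad\|Q(t)-Q^\star\|\ge2\qquad\text{for }t\le2^n .
\]
\end{proposition}

\subsection{Simulation on the Hypercube}
Let $z=\one/\sqrt d$. Define $\|\Delta\|_\square^2=\|\off\Delta\|_F^2+\frac12(\tr\Delta)^2$, with associated bilinear form $\ip{\cdot}{\cdot}_\square$. Given $M^*$, write $\Delta=M-M^*$ and
\[
F(M)=\tfrac12\|\Delta\|_\square^2,\qquad G(M)=\nabla F(M)=\off\Delta+\tfrac12(\tr\Delta)I .
\]
By \eqref{eq:risk}, $4F$ is the risk on the hypercube for a teacher with Gram matrix $M^*$.

\begin{proposition}\label{prop:cube}
There is an absolute constant $c>0$ such that the following holds with $n=\lfloor d^{2c}\rfloor$. There is a symmetric $M^*$ with $M^*z=0$ and spectrum in $[d^{-2},2]$ on $z^\perp$, such that every $d^{-10}$-perturbed flow of $F$ started from $W_0^TW_0$ as in \eqref{eq:init} satisfies
\[
\|M(t)\|\le2\quad\text{and}\quad F(M(t))\ge d^{-5}\qquad\text{for }t\le2^n .
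\]
\end{proposition}
This is the main step, and its idea is as follows. The risk sees the diagonal of $M$ only through the trace. Since $M^*z=0$, the matrix $M^*$ has the least trace among positive semidefinite matrices with its off-diagonal entries. After fitting those entries, the flow slowly reduces its excess trace. For a small change $\theta$ of the diagonal, staying positive semidefinite costs an excess trace that is quadratic in $\theta$, with coefficients given by the pseudoinverse of $M^*$. Choosing $M^*$ lets us turn this quadratic form into the function $\Phi$ of Proposition \ref{prop:quad}.

\section{Proofs}\label{sec:proofs}
Symbols introduced within a proof are local to that proof.

\subsection{Proof of Lemma \ref{lem:schur}}
The equation for $S$ is the top-left block of the equation for $M$. The equation for $b$ follows from $\dot b=(\dot C-b\dot S)S^{-1}$. For $R=(-b\;\;I)$ we have $RM=(0\;\;Y)$ and $Y=RMR^T$. Hence $\dot RMR^T=0$, and $\dot Y=R\dot MR^T=-J_YY-YJ_Y^T$. \qed

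\subsection{Proof of Lemma \ref{lem:core}}
Put $\varepsilon=n^{-5}$, $\varepsilon'=n^{-7}$ and $B=1/\beta$. The hypotheses give $|\dot s|\le2n^2\beta^4$. All statements below refer to times in $[0,t_*]$.

\paragraph{Step 1: the spectrum.} The eigenvalues $\mu_1>\dots>\mu_{n+1}$ of $A(s)$ solve $\mu=\beta^2\sum_i(\mu-s+i)^{-1}$, and $\mu_j>s-j>\mu_{j+1}$. Subtracting the equations for $\mu_j$ and $\mu_{j+1}$ gives
\[
1=-\beta^2\sum_{i=1}^n\frac1{(\mu_j-s+i)(\mu_{j+1}-s+i)} .
\]
If $\mu_j-\mu_{j+1}<\beta$, the term $i=j$ contributes more than $4$ and the others contribute $O(n\beta^2)$. This is impossible, so all gaps are at least $\beta$.

By Weyl's inequality, $\mu_j$ is within $\beta\sqrt n$ of the $j$th largest number $\mu_j^0$ among $0,s-1,\dots,s-n$. We have $\mu^0_j\le(s-j)_+$, and
\begin{equation}\label{eq:mu0}
\mu_j^0=s-j\ \text{ if } s\ge j,\ j\le n;\qquad \mu_j^0=s-j+1\ \text{ if }s\le j-1,\ j\ge2 .
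\end{equation}

\paragraph{Step 2: reduction to scalar equations.} Let $V_0(s)$ be a smooth orthonormal eigenbasis. The gap bound gives $\|V_0^T\dot V_0\|\le\sqrt n|\dot s|/\beta\le\delta$. So $\tilde E=V_0^TEV_0-V_0^T\dot V_0$ has norm at most $2\delta$. For each $j$ we seek $u=e_j+\xi$, with $\xi_j=0$, such that
\[
\dot\xi_i=(\mu_i-\mu_j)\xi_i+(\tilde Eu)_i-(\tilde Eu)_j\xi_i\qquad(i\ne j).
\]
Impose $\xi_i(0)=0$ for $i>j$ and $\xi_i(t_*)=0$ for $i<j$. On the ball $\sup_t\|\xi\|\le1$, the sum of the last two terms is bounded by $8\delta$ and is $8\delta$-Lipschitz. Variation of constants thus defines a contraction of this ball. Its fixed point has $\|\xi\|\le8\sqrt n\,\delta/\beta$.

Put $\lambda_j=\mu_j+(\tilde Eu)_j$, and let $V$ have $j$th column $V_0u$. Then
\begin{gather}
\dot V=(A+E)V-V\Diag\lambda,\label{eq:V}\\
\|V^TV-I\|\le\varepsilon',\qquad|\lambda_j-\mu_j^0|\le\varepsilon',\qquad\lambda_j-\lambda_{j+1}\ge\beta/2.\notag
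\end{gather}
The matrix $Z=V^TY^{-1}V$ solves the linear equation $\dot Z=-(\Diag\lambda)Z-Z\Diag\lambda+2V^TV$. Its solution formula preserves the positive semidefinite order. Therefore
\begin{equation}\label{eq:sandwich}
V\Diag(y^-)V^T\preceq Y\preceq V\Diag(y^+)V^T,
\end{equation}
where
\[
\dot y_j^\pm=2y_j^\pm\big(\lambda_j-(1\mp\varepsilon')y_j^\pm\big),\qquad y_j^\pm(0)=20^{\pm1}e^{-2R}.
\]
If $y_j^+=(s-j)_++\varepsilon$, then $\dot y_j^+\le-\varepsilon^2<-|\dot s|$. Hence $y_j^+\le(s-j)_++\varepsilon$ at all times. In particular $\tr Y\le n^2$.

\paragraph{Step 3: activation times.} Let $I_j(t)=\int_0^t\lambda_j$. Let $\tau_j$ be the first time that $I_j=R-B$, with $\tau_j=\infty$ if there is none, and put $\tau_0=0$. For $t\le\tau_j$ we have $y_j^+\le20e^{-2B}$.

Since $|\lambda_j|\le2n$, we have $\tau_1\ge R/(4n)$. Since $I_{j+1}(t)\le I_j(t)-\beta t/2$, we have $\tau_{j+1}\ge\tau_j+\beta\tau_j/(4n)$. Consequently
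\begin{equation}\label{eq:spacing}
\tau_{j+1}\ge\tau_j+2\beta^{-5}\qquad(j\ge0).
\end{equation}
Define
\[
\psi_r(s)=\omega+\omega^2+s-s^2+2\sum_{i=1}^r(s-i)=(r+1+\omega-s)(s-r+\omega).
\]
Let $1\le j\le n$. If $t\le\tau_j$ and $s=j+2\omega$, then $\tr Y\le\sum_{i<j}(s-i)+2n\varepsilon$. This gives $4\beta^{-4}\dot s\le\psi_{j-1}(s)+5n\varepsilon<0$. It follows that
\begin{equation}\label{eq:supper}
s\le j+2\omega\qquad\text{for }t\le\tau_j .
\end{equation}
Now let $3\le j\le n$ and $\tau_j<\infty$. By \eqref{eq:mu0} and \eqref{eq:supper}, $\lambda_j\le-1/2$ up to time $\tau_{j-2}$, and $\lambda_j\le3\omega$ up to time $\tau_j$. Since $I_j(\tau_j)>0$, we get $\tau_j\ge16\tau_{j-2}$. A finite $\tau_n$ would thus be at least $4^{n-2}>t_*$. So $\tau_n=\tau_{n+1}=\infty$, and $s\le n+2\omega$ throughout.

\paragraph{Step 4: $s$ advances before the next activation.} We prove by induction that, for each $r$ with $\tau_r<\infty$,
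\begin{align}
y_r^-&\ge s-r-\varepsilon&&\text{for }t\ge\tau_r+\beta^{-2}\quad(\text{if }r\ge1),\label{eq:ind1}\\
s&\ge r+1+\omega/2&&\text{for }t\ge\tau_r+\beta^{-5}.\label{eq:ind2}
\end{align}
Note that $\psi_r\ge\omega/2$ on $[r-\omega/2,r+1+\omega/2]$. For $r=0$, the bound $\tr Y\ge0$ gives $\dot s\ge\beta^4\omega/16$ on this interval. This proves \eqref{eq:ind2}, and shows that $s\ge-\omega/2$ always.

Let $r\ge1$. By induction and \eqref{eq:spacing}, $s\ge r+\omega/2$ for $t\ge\tau_r-\beta^{-5}$. On $[0,\tau_r]$, the function $I_r$ is maximal at $\tau_r$. The linear equation for $1/y_r^-$ therefore gives
\[
1/y_r^-(\tau_r)\le20e^{2B}+3t_*\le e^{3B}.
\]
After $\tau_r$, the function $\log y_r^-$ grows at rate at least $\varepsilon$ while $y_r^-\le s-r-\varepsilon$. Thus $y_r^-$ reaches this level within time $4B/\varepsilon\le\beta^{-2}$. At that level $\dot y_r^-\ge\varepsilon\omega/4>|\dot s|$, which proves \eqref{eq:ind1}. From then on, \eqref{eq:sandwich} gives $4\beta^{-4}\dot s\ge\psi_r(s)-5n\varepsilon$, and \eqref{eq:ind2} follows as for $r=0$.

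\paragraph{Step 5: the entry $Y_{00}$.} We have $Y_{00}\le\sum_jy_j^+V_{0j}^2$. For $t\le\tau_j$, the $j$th term is $O(e^{-2B})$. For $t>\tau_j$, Step 4 gives $\lambda_j\ge\omega/4$ on $[\tau_j-\beta^{-5},t]$. By \eqref{eq:V}, $\dot V_{0j}=-\lambda_jV_{0j}+O(\beta\sqrt n)$, so $|V_{0j}(t)|=O(\beta\sqrt n)$. Hence $Y_{00}=O(n^3\beta^2)\le\delta/4$. \qed

\subsection{Proof of Proposition \ref{prop:quad}}
\paragraph{Step 1: the objective.} Index the rows by $\an,0,1,\dots,n$. Put
\[
q=\beta^{-2},\quad\gamma=\beta^2,\quad T=\beta^{-7},\quad c_1=\frac{n(n+1)-\omega-\omega^2}2,\quad v^\star=\frac{q(q+n+1/2)}2 .
\]
In this proof $\pp$ denotes a quantity $n^{O(1)}$ that does not depend on $\Lambda$. We take $\Lambda$ to be a sufficiently large fixed power of $n$.

Let $Q_\circ$ and $Q_+$ be the principal submatrices of $Q$ on $\{0,\dots,n\}$ and $\{1,\dots,n\}$. Define the linear functionals
\[
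s=\gamma Q_{\an0}/\Lambda,\qquad v=\gamma^2Q_{00},\qquad\ell=s+v/q .
\]
Specify $Q^\star$ by $v=v^\star$, $s=s^\star:=-(v^\star/6+c_1)/q$, and
\[
Q^\star_{\an\an}=\Lambda^2,\qquad Q^\star_{\an j}=0,\qquad Q^\star_{0j}=\beta\quad(j\ge1),\qquad Q^\star_+=\ell^\star I-\mathsf D ,
\]
where $\ell^\star=s^\star+v^\star/q$. We have $\ell^\star\ge q/3$ and $v^\star-(s^\star)^2\ge q^2/4$. So the Schur complement of the entry $\Lambda^2$ is at least $I$. Since $Q^\star_{\an0}/\Lambda^2=O(\pp/\Lambda)$, the stated bounds on $Q^\star$ follow.

With $\rho=Q_{\an\an}-\Lambda^2-T\tr(Q_\circ-Q_\circ^\star)$, let
\begin{align*}
\Psi&=\tfrac12\|Q_+-\ell I+\mathsf D\|_F^2+\frac{(qs+v/6+c_1)^2}{2q}+\frac{(v-v^\star)^2}{2q},\\
\Phi&=\Psi+\sum_{j\ge1}\big((Q_{0j}-\beta)^2+Q_{\an j}^2\big)+\tfrac12\rho^2 .
\end{align*}
This is a sum of squares of affine functions vanishing at $Q^\star$. These functions determine successively $v$, $s$, and all entries of $Q$, with polynomially bounded coefficients. This gives the bounds on $H$.

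Write $\Psi_s,\Psi_v$ for the partial derivatives of $\Psi$ at fixed $Q_+$. Suppose $|s|=O(n)$, $|\tr Q_+|=O(n^2)$ and $v=s^2+O(\gamma^2)$. Direct differentiation then gives
\begin{equation}\label{eq:force}
\Psi_v=O(q),\qquad-2(\Psi_s+2s\Psi_v)=\omega+\omega^2+s-s^2+2\tr Q_++O(n^3/q).
\end{equation}

\paragraph{Step 2: coordinates.} Write
\[
Q=\begin{pmatrix}a&\sqrt a\,w^T\\ \sqrt a\,w&Y+ww^T\end{pmatrix},\qquad\nabla\Phi=\begin{pmatrix}\rho&g^T\\ g&\Gamma-T\rho I\end{pmatrix}.
\]
With $w=(w_0,w_+)$, we have
\[
g=\Big(\frac{\gamma\Psi_s}{2\Lambda},\sqrt a\,w_+\Big),\qquad\Gamma_{00}=\gamma^2\Psi_v,\qquad\Gamma_{0j}=Q_{0j}-\beta,\qquad\Gamma_+=Q_+-\ell I+\mathsf D .
\]
Put $k=J_{12}^T/\sqrt a$ and $\varepsilon=E_{11}+k^Tw$. The terms $T\rho$ cancel after the rescaling
\[
\chi=(a/\Lambda^2)^{T/2},\qquad\tilde w=\chi w,\qquad\tilde Y=\chi^2Y .
\]
Indeed, Lemma \ref{lem:schur} gives
\begin{align}
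\dot a/a&=-2(\rho+\varepsilon),\label{eq:a}\\
\dot{\tilde w}&=-\chi\big(\sqrt a\,(g+E_{21})+(\Gamma+E_{22}+T\varepsilon I)w+Yk\big),\label{eq:w}\\
\dot{\tilde Y}&=-\tilde J\tilde Y-\tilde Y\tilde J^T,\qquad\tilde J=\Gamma+E_{22}-wk^T+T\varepsilon I.\label{eq:Yt}
\end{align}
We work while $1/4\le a\le2\Lambda^2$ and $\|Q_\circ\|\le T$, and show that these bounds remain strict. In this region $\Gamma$, $\Psi_s$, $w$, $k$ and $\varepsilon$ are all $O(\pp)$.

\paragraph{Step 3: initial contraction.} By \eqref{eq:a}, $\dot a/a=2(\Lambda^2-a)+O(\pp)$. So $a$ increases until it enters an interval $\Lambda^2\pm\pp$, and it stays there. This happens before time $t_0=1/\Lambda$. In particular $\chi(t')\le2\chi(t)$ for $t'\le t$, and $\chi=1+O(\pp/\Lambda^2)$ after $t_0$.

On $[0,t_0]$ we have $\int\|\tilde J\|=O(\pp/\Lambda)$. Thus $\tilde Y/\chi(0)^2$ keeps its spectrum in $[1/4,4]$. Here $\chi(0)=e^{-R}$ with $R=\frac T2\log(\Lambda^2/a(0))\ge\beta^{-7}$.

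Equation \eqref{eq:w} reads $\dot{\tilde w}=-a(0,\tilde w_+)+O(\pp\chi)$. On $[0,t_0]$ this gives
\[
\|w(t)\|\le\frac{\chi(0)}{\chi(t)}\|w(0)\|+O(\pp/\Lambda).
\]
Hence $\|Q_\circ\|=O(1)$ on this interval, and $\|w(t_0)\|=O(\pp/\Lambda)$. The same equation keeps $\|w_+\|=O(\pp/\Lambda)$ for all $t\ge t_0$. Then $k$ and $\varepsilon$ are $O(\pp/\Lambda)$ as well.

\paragraph{Step 4: applying Lemma \ref{lem:core}.} For $t\ge t_0$, let $\tilde s=\gamma\tilde w_0$. Up to errors $O(\pp/\Lambda)$, we have $s=\tilde s$, $v=\tilde s^2+\gamma^2\tilde Y_{00}$, $Q_{0j}=\tilde Y_{0j}$, $Q_+=\tilde Y_+$, and
\[
\dot{\tilde s}=-\tfrac12\gamma^2(\Psi_s+2\tilde s\Psi_v).
\]
Suppose that $-1\le\tilde s\le n+1$, $\tr\tilde Y\le2n^2$ and $\tilde Y_{00}\le\delta/3$. Then
\[
\tilde J=\tilde Y-A(\tilde s)-\tilde Y_{00}e_0e_0^T+O(n^3\beta^2).
\]
Together with \eqref{eq:force}, this shows that $(\tilde Y,\tilde s)$ satisfies the hypotheses of Lemma \ref{lem:core}, with time measured from $t_0$.

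That lemma strictly improves the three bounds just assumed. It also gives $\|Q_\circ\|=O(n^2\gamma^{-2})<T$. By continuity, all bounds persist until time $2^n$. Finally, $\|Q\|\le a+T\le3\Lambda^2$ and $Q^\star_{00}-Q_{00}\ge\beta^{-8}/2-T\ge2$. \qed

\subsection{Proof of Proposition \ref{prop:cube}}
Take $D,\Lambda,H,Q^\star$ from Proposition \ref{prop:quad}. In this proof $P$ denotes a quantity $n^{O(1)}$ that may change from line to line. Its exponents are absolute, so by choosing $c$ small we may assume that every occurrence of $P$ is at most $d^{1/100}$. Factors $\log d$ are absorbed into $P$. Put
\[
y=d^{-9/8},\qquad t_1=d^{3/2}.
\]
Write $M=UU^T$, where $U(0)=M(0)^{1/2}$ and $\dot U=-(G+E)U$, and let $Z=GU$. While $\|M\|\le3$,
\begin{equation}\label{eq:energy}
\dot F=-2\|Z\|_F^2-2\ip{Z}{EU}\le-\|Z\|_F^2+3d^{-19}.
\end{equation}

\subsubsection*{Step 1: the teacher}
Call a vector of $\{0,\pm1\}^D$ with at most two nonzero entries a \emph{node}. Assign each nonzero node to $\lfloor d/(2D^2+1)\rfloor$ coordinates $i\in[d]$, and assign the zero node to the rest. Rescale by a common factor to get $v_1,\dots,v_d\in\R^D$ with $\sum_iv_iv_i^T=I$. This family is invariant under signed permutations of $\R^D$. Define the following subspaces of $\R^d$:
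\begin{itemize}
\item $\cX=\{(v_i^Tx)_i:x\in\R^D\}$, which we identify isometrically with $\R^D$;
\item $\cK=\R z\oplus\cX$, and its orthogonal complement $\cA$;
\item $\cQ$, the vectors $(p(v_i))_i$ with $p$ a polynomial of degree at most two;
\item $\Theta=\cQ\cap\cA$.
\end{itemize}
Each node occupies at least $d/P$ coordinates. Hence unit vectors of $\cQ$ have entries at most $P/\sqrt d$ in absolute value.

For a symmetric operator $K$ on $\cK$, let $\cT K=\sqrt d\,\diag K$. Its entries are the values at the $v_i$ of a quadratic polynomial whose coefficients are the entries of $K$, suitably scaled. These coefficients can be recovered from the nodes by finite differences. So $\cT$ is an isomorphism onto $\cQ$, with $\|\cT^{\pm1}\|\le P$. It maps the operators with zero $\cX\cX$ block onto $\cK$.

It follows that $\cT_0=\Pi_\Theta\cT$, restricted to symmetric operators on $\cX$, is an isomorphism onto $\Theta$ with $\|\cT_0^{\pm1}\|\le P$. The adjoints satisfy
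\[
\cT^*(\theta/\sqrt d)=\Pi_\cK(\Diag\theta)\Pi_\cK,\qquad\cT^*=\cT_0^*\Pi_\Theta\ \text{ on }\cA .
\]
Define an operator $S_\Theta$ on $\Theta$ by
\begin{equation}\label{eq:STheta}
\cT_0^*S_\Theta\cT_0=2(\lambda_0H)^{-1},
\end{equation}
where $1\le\lambda_0\le P$ is large enough that $S_\Theta\preceq I$. Then $S_\Theta\succeq I/P$.

We next define a path that will describe the initial phase of the flow. Let $\xi=d\diag\Pi_\cX-D\one$. By symmetry, $\xi\in\Theta$ and $\Pi_\cK(\Diag\xi)\Pi_\cK=\kappa\Pi_\cX$, where $\kappa=\|\xi\|^2/(dD)\in[1/P,P]$. On $\cQ=\Theta\oplus\R z\oplus\cX$, let $B=B_\Theta\oplus y_z\oplus y_xI$ solve $\dot B=-2\Gamma B$, $B(0)=I$, with
\[
\Gamma=(B_\Theta-S_\Theta)\oplus y_z\oplus gI,\qquad g=y_x-y+\frac\kappa d\log\frac{y_x}y .
\]
These are scalar equations in an eigenbasis of $S_\Theta$. They give $y_z=1/(1+2t)$ and
\[
0\preceq B_\Theta-S_\Theta\preceq e^{-t/P}I,\qquad0\le y_x-y\le\frac1{1+2t},\qquad\log\frac{y_x}y\le e^{-2\kappa t/d}\log\frac1y .
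\]
In particular $\Gamma\succeq0$ and $\|\Gamma\|_F\le P/(1+t)$.

Choose $\theta^\flat\in\Theta$ with $\Pi_\cK(\Diag\theta^\flat)\Pi_\cK=-yQ^\star$, so that $\|\theta^\flat\|_\infty\le Py$. Set
\[
\tilde\theta(t)=\theta^\flat+\frac y\kappa\,\xi-\Pi_{z^\perp}\diag\Big(\log(B_\Theta S_\Theta^{-1})+\log\frac{y_x}y\;\Pi_\cX\Big).
\]
Then $\tilde\theta\perp z$ and $\|\tilde\theta\|_\infty\le P/d$. Moreover
\begin{gather}
\dot{\tilde\theta}=2\Pi_{z^\perp}\diag\Gamma,\qquad\|\dot{\tilde\theta}\|_\infty\le\frac P{d(1+t)},\label{eq:thetadot}\\
\Pi_\cK(\Diag\tilde\theta)\Pi_\cK=-yQ^\star+(y_x-g)\Pi_\cX+O_F(Pe^{-t/P}/d).\label{eq:thetaK}
\end{gather}
The teacher is
\[
M^*=M^\circ+yQ^\star,\qquad M^\circ=S_\Theta+\Pi_{\cQ^\perp}(\Diag r)\Pi_{\cQ^\perp},\qquad r=(1+\mu)\one-\tilde\theta(0).
\]
Here $Q^\star$ acts on $\cX$, and $\mu=O(P/d)$ is chosen so that $\tr M^*=d$. The kernel of $M^\circ$ is $\cK$, and $M^*$ has the required spectrum. The matrices $M^*$, $M^\circ$ and the pseudoinverse $(M^\circ)^+$ are all $I+O_F(P)$.

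\subsubsection*{Step 2: removing the initial scale}
Let $a=\tr M/d$ and $\hat M=M/a$. Initially $\|\hat M-I\|_F=O(1/d)$. The scalar part of $G$ does not affect $\hat M$. While $a\le2$ and $\|\hat M-I\|_F\le1$, we have $\|\off\Delta\|_F\le P$, and therefore
\[
\|\dot{\hat M}\|_F\le P,\qquad\dot a/a=-d(a-1)+O(P/d).
\]
Since $\log(1/\alpha)\le n$, at time $10n/d$ we have $|a-1|\le P/d^2$ and $\|M-I\|_F\le P/d$. Until then $\|M\|\le2$. We restart the clock at this time.

\subsubsection*{Step 3: the initial phase}
We construct an approximate solution and compare $U$ with it. Let
\[
M_B=B+\Pi_{\cQ^\perp}(\Diag r)\Pi_{\cQ^\perp},\qquad T(\theta)=(I-\tfrac12\Pi_\cA)(\Diag\theta)(M^\circ)^+ .
\]
The linear map $T$ satisfies
\begin{equation}\label{eq:T}
\begin{gathered}
T(\theta)=\tfrac12\Diag\theta+O_F(P\|\theta\|_\infty),\\
T(\theta)M^\circ+M^\circ T(\theta)^T=\Diag\theta-\Pi_\cK(\Diag\theta)\Pi_\cK .
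\end{gathered}
\end{equation}
Write $T=T(\tilde\theta)$ and $U_1=(I+T)M_B^{1/2}$. Put $\tilde U=\lambda U_1$ and $\tilde M=\tilde U\tilde U^T$, where $\lambda(t)>0$ makes $\tr\tilde M=d$. Let $\varepsilon$ denote a bound of the form $P/(d(1+t))+P/d^2$.

We have $T(M_B-M^\circ)=T(B_\Theta-S_\Theta)$. Expanding $U_1U_1^T$ with \eqref{eq:thetaK} and \eqref{eq:T} therefore gives
\begin{equation}\label{eq:Mtilde}
U_1U_1^T-M^*=\Gamma+\Diag\tilde\theta+\tfrac14(\Diag\tilde\theta)^2+O_F(\varepsilon).
\end{equation}
Taking traces gives $\lambda=1+O(\varepsilon)$. Hence $G(\tilde M)=\off\Gamma+O_F(\varepsilon)$, and this matrix has zero diagonal.

Next, differentiation gives
\[
\dot U_1+\big(\Gamma-\tfrac12\Diag\dot{\tilde\theta}\big)U_1=\Big(T(\dot{\tilde\theta})-\tfrac12(\Diag\dot{\tilde\theta})(I+T)+\Gamma T-T\Gamma\Big)M_B^{1/2}.
\]
The right side is $O_F(P/(d(1+t)))$. It follows that $|\frac{d}{dt}\|U_1\|_F^2|\le P/(1+t)$, so $\dot\lambda/\lambda=O(\varepsilon)$. Define
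\[
\tilde G=\Gamma-\tfrac12\Diag\dot{\tilde\theta}-(\dot\lambda/\lambda)I .
\]
Then $\tilde G\succeq-\varepsilon I$ and $\|\dot{\tilde U}+\tilde G\tilde U\|_F\le P/(d(1+t))$. By \eqref{eq:thetadot}, the diagonal of $\tilde G$ is \emph{constant}, of size $O(\varepsilon)$. Thus for every symmetric $A$,
\begin{equation}\label{eq:defect}
\ip{G-\tilde G}{A}=\ip{M-\tilde M}{A}_\square+O(\varepsilon)\|A\|_\square .
\end{equation}

The choice of $r$ gives $U_1U_1^T=(1+\mu)I+O_F(P/d)$ at time zero, so $\tilde M(0)=I+O_F(P/d)$. Multiply $\tilde U$ on the right by a fixed orthogonal matrix, chosen so that $V=U-\tilde U$ has $\|V(0)\|_F\le P/d$. We use the identity
\[
2\ip{GU-\tilde G\tilde U}{V}=2\ip{\tilde G}{VV^T}+\ip{G-\tilde G}{VV^T+M-\tilde M}.
\]
Combine it with \eqref{eq:defect}, the bound $\|VV^T\|_\square\le2\|V\|_F^2$, and Young's inequality. While $\|V\|_F\le d^{-7/8}$, this yields
\[
\frac d{dt}\|V\|_F^2\le-\tfrac12\|M-\tilde M\|_\square^2+O\big(\varepsilon^2+\|V\|_F^4\big)+\Big(\frac P{d(1+t)}+d^{-9}\Big)\|V\|_F .
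\]
The middle term integrates to at most $P/d^2$ over $[0,t_1]$. The coefficient of the last term integrates to at most $P/d$. By continuity,
\begin{equation}\label{eq:close}
\sup_{t\le t_1}\|V\|_F\le P/d,\qquad\int_0^{t_1}\|M-\tilde M\|_\square^2\,dt\le P/d^2 .
\end{equation}
In particular $\|M\|\le2$ on $[0,t_1]$. By \eqref{eq:Mtilde} and \eqref{eq:close}, $F\le Pd^{-3}$ at some time in $[t_1/4,t_1/2]$. Then \eqref{eq:energy} gives a time $t_2\in[t_1/2,t_1]$ at which
\begin{equation}\label{eq:t2}
F\le Pd^{-3},\qquad\|Z\|_F\le Pd^{-9/4}.
\end{equation}

\subsubsection*{Step 4: the structure of the gradient}
Use the notation $S,C,b,Y,J_Y$ of Lemma \ref{lem:schur} for the splitting $\cA\oplus\cK$. Thus $Y$ acts on $\cK$. Let $Y_x$ be its $\cX\cX$ block, and let $Y_{zz}=z^TYz$. Define
\begin{gather*}
\nu=\tfrac d2\tr\Delta,\qquad\theta=\diag\Delta-\tfrac\nu d\one,\qquad\vartheta=\|\theta\|/\sqrt d,\qquad u=b^Tz,\qquad\hat z=z-u,\\
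\zeta=\sqrt d\,\|Z\|_F,\qquad\varphi=\sqrt{2F},\qquad w=\zeta/\varphi,\qquad\rho=\sqrt{dY_{zz}} .
\end{gather*}
Then $\Delta=\Diag\theta+G$ and $\diag G=(\nu/d)\one$. Consider the region
\begin{equation}\label{eq:region}
\vartheta\le1/d,\qquad\|G\|\le d^{-5/4},\qquad\|Y\|\le4\Lambda^2y,\qquad\|Y_x-yQ^\star\|\ge y .
\end{equation}
There $\|\Delta\|\le2/\sqrt d$, so $\|M\|\le2$ and $\|S^{-1}\|\le P$. Let $\bar y\in[y,1/d]$ be any upper bound for $\vartheta$. The constants in Steps 4 and 5 do not depend on $\bar y$.

We have $C=\Pi_\cK(\Diag\theta+G)\Pi_\cA$, so $\|b\|_F\le P\bar y$. Put $L=\Pi_\cA+b$ and $R=I-L=\Pi_\cK-b$. Then $M=LSL^T+Y$ and $M\Pi_\cA=LS$. Since $M^*z=0$,
\begin{equation}\label{eq:thetau}
\theta/\sqrt d=LSu+Yz-Gz .
\end{equation}
In particular $\|u\|\le P\bar y$ and $\vartheta\le P(\|u\|+y)$.

Define $K=\Pi_\cK G\Pi_\cK-\nu zz^T$. Expanding $G=(R+L)^TG(R+L)$ gives
\[
G=\nu\hat z\hat z^T+G_1,\qquad G_1=R^TKR+\Xi,\qquad\|\Xi\|_F\le3\|GL\|_F\le P\|Z\|_F .
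\]
Since $G$ has constant diagonal $\nu/d$, we have $(G_1)_{ii}=2\nu u_i/\sqrt d-\nu u_i^2$. The entrywise bound on vectors in $\cK$ also gives $\sqrt d\,\diag(R^TKR)=\cT K+O(P\bar y\|K\|)$. Comparing these expressions and using $\|\cT^{-1}\|\le P$, we obtain
\begin{gather}
\|K\|+\|G_1\|_F\le P(|\nu|\bar y+\zeta),\qquad\|\diag G_1\|\le P|\nu|\bar y/\sqrt d,\label{eq:G1}\\
\cT K=2\nu u+O\big(P(|\nu|d^{-3/2}+\zeta)\big).\label{eq:G2}
\end{gather}

Next, $Y=yQ^\star+\cT^*(\theta/\sqrt d)+\nu zz^T+K-bSb^T$. We have $z^T\theta/\sqrt d=O(|\nu|/d)$. The $zz$ entry of this identity therefore gives
\begin{equation}\label{eq:G3}
Y_{zz}+u^TSu=\nu+O\big(P(|\nu|/d+\zeta)\big).
\end{equation}
The component $\Pi_\cX\theta$ does not contribute to the $\cX\cX$ block, because odd moments of the $v_i$ vanish. By \eqref{eq:thetau}, $\Pi_\cA\theta/\sqrt d=M^\circ u+O(Pd^{-5/4})$. Hence
\begin{equation}\label{eq:G4}
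Y_x-yQ^\star=\cT_0^*S_\Theta\Pi_\Theta u+O(Pd^{-5/4}).
\end{equation}
By \eqref{eq:region}, this implies $y/P\le\|\Pi_\Theta u\|\le Py$.

From \eqref{eq:G1} and $\varphi^2=\|\off G\|_F^2+2(\nu/d)^2$, we get $\varphi=(1+o(1))|\nu|+O(P\zeta)$. Suppose now that, in addition to \eqref{eq:region},
\begin{equation}\label{eq:region2}
\zeta\le d^{-1/8}\varphi .
\end{equation}
Then \eqref{eq:G3} gives
\begin{equation}\label{eq:G5}
\varphi=(1+o(1))\nu,\qquad\nu=(1+o(1))(Y_{zz}+u^TSu),\qquad y^2/P\le\nu\le2d^{-5/4}.
\end{equation}
Since $J_Y=R(G+E)\Pi_\cK$ and $RR^T=\Pi_\cK+bb^T$, we also have
\begin{equation}\label{eq:G6}
J_Y=\nu zz^T+K+O\big(P\nu(d^{-2}+w)\big)=\nu zz^T+O\big(P\nu(\bar y+w)\big).
\end{equation}
Finally, apply $\cT_0^*S_\Theta\Pi_\Theta$ to \eqref{eq:G2}, and use \eqref{eq:STheta} and \eqref{eq:G4}. This gives the key relation for the $\cX\cX$ block of $K$:
\begin{equation}\label{eq:G7}
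K_x=\nu\lambda_0H(Y_x-yQ^\star)+O\big(P\nu(d^{-5/4}+w)\big).
\end{equation}

We now check the state at time $t_2$. There $y_x=(1+o(1))y$ and $\|\tilde\theta\|_\infty\le Py$. Equations \eqref{eq:Mtilde}, \eqref{eq:close} and \eqref{eq:t2} give $\vartheta\le Py$ and $\|G\|\le Pd^{-3/2}$, and hence $\|b\|\le Py$. The matrix $Y$ equals $(RU)(RU)^T$. Up to a fixed orthogonal factor, $RU=(\sqrt{y_z}\oplus\sqrt{y_x}I)+O(P/d)$. Thus
\begin{equation}\label{eq:start}
Y_x=y(I+o(1)),\qquad Y_{zz}=\frac{1+o(1)}{2t_2}.
\end{equation}
So \eqref{eq:region} holds strictly. By \eqref{eq:t2} and \eqref{eq:G3}, $\varphi\ge d^{-3/2}/4$. Therefore
\begin{equation}\label{eq:start2}
\vartheta\le Py,\qquad w\le Pd^{-1/4},\qquad\rho\le Pd^{-1/4}\qquad\text{at time }t_2 .
\end{equation}

\subsubsection*{Step 5: two dissipation estimates}
To use \eqref{eq:G7} we need $w\ll y$. Assume \eqref{eq:region} and \eqref{eq:region2}, and put $\Omega=GM+MG=ZU^T+UZ^T$. Differentiating $Z=G(M)U$ gives
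\[
\tfrac12\tfrac d{dt}\|Z\|_F^2=-\ip{G}{ZZ^T}-\tfrac12\|\Omega\|_\square^2+O(d^{3/2}\|E\|\|Z\|_F).
\]
By \eqref{eq:G1},
\begin{equation}\label{eq:hess}
\tfrac12\tfrac d{dt}\|Z\|_F^2\le-\nu\|Z^T\hat z\|^2-\tfrac12\|\off\Omega\|_F^2+P\nu(\bar y+w)\|Z\|_F^2+d^{-8}\|Z\|_F .
\end{equation}
We will also use $\|U^T\hat z\|^2=Y_{zz}$.

\emph{Fast estimate.} We have $2\|Z\|_F^2=\nu\hat z^T\Omega\hat z+\ip{G_1}{\Omega}$. Splitting $G_1$ into its diagonal and off-diagonal parts gives
\[
2\|Z\|_F^2\le\frac{P\nu(\rho+\bar y)}{\sqrt d}\|Z\|_F+P(\nu\bar y+\zeta)\|\off\Omega\|_F .
\]
So there is $P_1=n^{O(1)}$ such that $w\ge P_1(\rho+\bar y)$ implies $\|\off\Omega\|_F^2\ge\|Z\|_F^2/(Pd)$. In that case $\|Z\|_F\ge d^{-4}$, and \eqref{eq:hess} gives $\dot\zeta/\zeta\le-1/(Pd)$. Also \eqref{eq:energy} gives $\dot\varphi/\varphi\ge-3w^2/d$. Since $w\le d^{-1/8}$ and $\nu\le2d^{-5/4}$,
\begin{equation}\label{eq:fast}
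w\ge P_1(\rho+\bar y)\quad\Longrightarrow\quad\dot w\le-\nu w .
\end{equation}

\emph{Slow estimate.} Suppose that $\bar y\le Py$, $w\le Py$, $\rho\le Pd^{-1/16}y$ and $\nu\le Py^2$. We have
\[
\|Z\|_F^2=\|GLS^{1/2}\|_F^2+\|GY^{1/2}\|_F^2 .
\]
The first norm is at most $P\|GM\|_F\le P\|\Omega\|_F$, because $\tr(GMGM)\ge0$. For the second, $\sqrt{dy}=d^{-1/16}$ gives
\[
\sqrt d\,\|GY^{1/2}\|_F\le2\nu\rho+P\nu(\bar y+w)\sqrt{dy}\le Pd^{-1/16}y^3 .
\]
So there is $P_2=n^{O(1)}$ such that $\zeta\ge P_2d^{-1/16}y^3$ implies $\|Z\|_F\le P\|\Omega\|_F$.

On the other hand, $\|\diag\Omega\|=\sqrt d\,\|(\Omega-\off\Omega)z\|$ and $\Omega z=ZU^T\hat z+UZ^T\hat z+\Omega u$. Hence
\[
\|\Omega\|_F\le2\sqrt d\,\big(\|\off\Omega\|_F+\|Z^T\hat z\|\big)+\rho\|Z\|_F+\sqrt d\,\|u\|\|\Omega\|_F .
\]
The last two terms can be absorbed on the left. The two negative terms in \eqref{eq:hess} therefore total at most $-\nu\|Z\|_F^2/(Pd)$. This dominates the two positive terms, since $y=d^{-9/8}$ and $\|Z\|_F\ge d^{-4}$. Under the stated assumptions we conclude that
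\begin{equation}\label{eq:slow}
\zeta\ge P_2d^{-1/16}y^3\quad\Longrightarrow\quad\dot\zeta\le-\frac{\nu\zeta}{Pd}.
\end{equation}

\subsubsection*{Step 6: the long phase}
Consider the largest interval starting at $t_2$, and ending by time $2^n$, on which \eqref{eq:region} and \eqref{eq:region2} hold. We show that all these inequalities remain strict. We use the clock $\sigma=\int_{t_2}^t\nu$.

\emph{The direction $z$ decays.} By \eqref{eq:G6},
\[
d\rho/d\sigma\le-\rho+Pd^{-1/16}(\bar y+w).
\]
Together with \eqref{eq:fast}, this shows that $\max(w,2P_1\rho)$ decays at rate at least $1/2$ in $\sigma$ whenever it exceeds $2P_1\bar y$. By \eqref{eq:start2},
\begin{equation}\label{eq:wrho}
w\le P(d^{-1/4}e^{-\sigma/2}+\bar y),\qquad\rho\le P(d^{-1/4}e^{-\sigma/2}+d^{-1/16}\bar y).
\end{equation}
We first use this with $\bar y=1/d$. It strictly improves \eqref{eq:region2}.

\emph{The diagonal stays close.} By \eqref{eq:G5}, the period $\sigma\le4\log d$ lasts at most $d^3$ units of time. During it, \eqref{eq:energy} gives $\varphi\le Pd^{-3/2}$. Moreover
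\[
\|M-M(t_2)\|_F\le\frac P{\sqrt d}\int w\,d\sigma+d^{-6}\le Pd^{-3/4}.
\]
So $\vartheta\le Py$ during this period, and hence $\|u\|\le Py$. For $\sigma\ge4\log d$, \eqref{eq:wrho} gives $Y_{zz}\le y^2$. By \eqref{eq:G5}, $\varphi\le Py^2$ at $\sigma=4\log d$.

Suppose that later $\varphi\ge P_3y^2$, where $P_3=n^{O(1)}$ is large. Then \eqref{eq:G5} and $\|\Pi_\Theta u\|\le Py$ give $\|\Pi_{\cQ^\perp}u\|\ge y$. Since $\cT K\in\cQ$, \eqref{eq:G2} gives $\zeta\ge\nu y/P$. Thus $\|Z\|_F\ge d^{-4}$, and $\dot F<0$ by \eqref{eq:energy}. It follows that $\varphi\le Py^2$ for all $\sigma\ge4\log d$. Then $\|u\|\le Py$ by \eqref{eq:G5}, and $\vartheta\le Py$ by \eqref{eq:thetau}.

We have shown that $\vartheta\le Py$ and $\|G\|\le2\varphi\le Pd^{-3/2}$ on the whole interval. This improves the first two bounds in \eqref{eq:region}, and lets us take $\bar y=Py$ from now on. For $\sigma\ge4\log d$, the assumptions of the slow estimate now hold by \eqref{eq:wrho}. From \eqref{eq:slow} and $\varphi\ge y^2/P$ we obtain
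\begin{equation}\label{eq:wsmall}
w\le Pd^{-1/16}y\qquad\text{for }\sigma\ge\sigma_1:=d^{17/16}.
\end{equation}

\emph{Eliminating $z$.} Apply Lemma \ref{lem:schur} to $Y$, with the splitting $\cX\oplus\R z$. Write $\hat b=Y_{zx}Y_x^{-1}$ and $\hat y=Y_{zz}-\hat bY_x\hat b^T$. Then
\[
\dot Y_x=-\hat JY_x-Y_x\hat J^T,\qquad\hat J=(J_Y)_{xx}+(J_Y)_{xz}\hat b .
\]
By \eqref{eq:start}, both $\|\hat b\|^2$ and $\hat y\|Y_x^{-1}\|$ are $O(d^{-3/8})$ at $t_2$. While both are at most one, \eqref{eq:G6} gives
\[
\|\hat J\|\le P\nu(y+w),\qquad d\hat y/d\sigma\le-\hat y,\qquad d\hat b/d\sigma=-\hat b+O(P(y+w)).
\]
So $\hat y\|Y_x^{-1}\|$ decreases and $\|\hat b\|\le d^{-1/8}e^{-\sigma/2}+Py$. In particular both quantities stay below one.

For $\sigma\le\sigma_1$ we have $\int\|\hat J\|\,dt\le P(d^{-1/4}+y\sigma_1)=o(1)$. Thus $Y_x/y$ has spectrum in $[1/2,2]$ during this period. For $\sigma\ge\sigma_1$, equations \eqref{eq:G6}, \eqref{eq:G7} and \eqref{eq:wsmall} give
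\[
\hat J=\nu\lambda_0y\,\Big(H(Y_x/y-Q^\star)+O(Pd^{-1/16})\Big).
\]
Hence $Y_x/y$ is a $\Lambda^{-2}$-perturbed flow of $\Phi$ in the clock $\lambda_0y(\sigma-\sigma_1)$. This clock runs slower than $t$. Proposition \ref{prop:quad} gives $\|Y_x\|\le3\Lambda^2y$ and $\|Y_x-yQ^\star\|\ge2y$. The same bounds hold for $\sigma\le\sigma_1$, since $\|Q^\star\|\ge4$. As $Y_{zz}\le Pd^{-3/2}$, the last two bounds in \eqref{eq:region} are also strict.

The interval therefore extends to time $2^n$. On it, $\|M\|\le2$ and $F=\varphi^2/2\ge y^4/P\ge2d^{-5}$. At all earlier times, including those in Step 2, \eqref{eq:energy} gives $F\ge F(M(t_2))-d^{-16}\ge d^{-5}$. \qed

\subsection{Proof of Theorem \ref{thm:flow}}\label{sec:pf-flow}
Take $M^*$ from Proposition \ref{prop:cube}, and let $M^\dagger=M^*+d^{-11}zz^T$. With $M=W^TW$, formula \eqref{eq:risk} gives $\nabla\cL(W)=8WG^\dagger(M)$, where
\[
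G^\dagger(M)=\off(M-M^\dagger)+\tfrac12\tr(M-M^\dagger)I+\tfrac{\mu_4-1}2\Diag\big(\diag(M-M^\dagger)\big).
\]
For $\|M\|\le3$, this is $G(M)+O(d^{-11})$. So in the clock $8t$, the matrix $M$ is a $d^{-10}$-perturbed flow of $F$ while $\|M\|\le3$. By Proposition \ref{prop:cube} and continuity, $\|M\|\le2$ and $F\ge d^{-5}$ for $8t\le2^n$. This range includes $t\le\exp(d^c)$. Since $\mu_4\ge1$,
\begin{equation}\label{eq:final}
\cL(W)\ge2\|M-M^\dagger\|_\square^2\ge2\big(\sqrt{2F}-2d^{-11}\big)^2\ge3d^{-5},
\end{equation}
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}\label{sec:pf-sgd}
With $U_k=W_k^T$ and $M_k=U_kU_k^T$, the iteration is $U_{k+1}=(I-8\eta_kg_k)U_k$. Here $g_k$ is the relevant average of $\frac12(X^T(M_k-M^\dagger)X)XX^T$. When $\|M_k\|\le3$, we have $\|g_k\|=O(d^2)$.

In case (b), Hoeffding's inequality shows that all empirical fourth moments are within $d^{-14}$ of their means, except with probability $e^{-\Omega(d^2)}$. We condition on such a sample. Then $|\widehat\cL-\cL|=O(d^{-11})$ whenever $\|M\|\le3$. In all cases, the conditional mean of $g_k$ given the past is $G(M_k)+O(d^{-11})$ when $\|M_k\|\le3$.

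Group the steps into consecutive blocks, each with $h=8\sum\eta_k\in[d^{-16},2d^{-16}]$. In each block consider the martingale formed from the centered terms $8\eta_kg_k$, stopped if $\|M_k\|>3$. The squared bounds on its increments sum to $O(hd^{-46})$. By Azuma's inequality, each entry of its final value is at most $hd^{-12}$ in absolute value, except with probability $e^{-\Omega(d^6)}$. A union bound over the entries and at most $2^nd^{16}$ blocks keeps the total failure probability below $e^{-d}$.

Suppose a block starts at $U$ with $M=UU^T$ and $\|M\|\le2$. Within the block, $\|M_k-M\|=O(hd^2)$. Hence $\|G(M_k)-G(M)\|=O(hd^3)$. The product of the factors $I-8\eta_kg_k$ over the block is therefore
\[
\Psi=I-h\big(G(M)+O(d^{-11})\big).
\]
Interpolate linearly from $U$ to $\Psi U$ over a time interval of length $h$. The resulting Gram matrix satisfies \eqref{eq:pert} for $F$, with $\|E\|\le d^{-10}$.

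By induction on the blocks, Proposition \ref{prop:cube} gives $\|M\|\le2$ and $F\ge d^{-5}$ at every block endpoint up to time $2^n$. Each $M_k$ is within $O(d^{-14})$ of the start of its block. The bounds on $\cL$ and $\widehat\cL$ now follow from \eqref{eq:final}. \qed

\subsection{Proof of Proposition \ref{prop:gauss}}\label{sec:pf-gauss}
For $\mu_4=3$ we have $\nabla\cL(W)=8W(\Delta+\frac12(\tr\Delta)I)$. So $W_t^TW_t$ stays diagonal in an eigenbasis of $(W^*)^TW^*$. Let $\lambda_i$ and $\lambda_i^*$ be the eigenvalues of these two matrices. Then $\dot\lambda_i=-16\lambda_i(\lambda_i-\lambda_i^*+\frac12\tr\Delta)$. The nonnegative function
\[
\mathcal E=\sum_i\big(\lambda_i^*\log(\lambda_i^*/\lambda_i)-\lambda_i^*+\lambda_i\big)
\]
therefore satisfies $\dot{\mathcal E}=-8\cL$. Since $\cL$ is nonincreasing, $8t\,\cL(W_t)\le\mathcal E(0)\le d(4\log(4/\alpha)+1)$, which gives the claim. \qed

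\end{document}
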